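\documentclass[a4paper]{amsart}

\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfg}{\bm{\gamma}}

\begin{document}

\title[Exceedance Counts by Random Thinning]{Exceedance Counts by Random
Thinning: A Short Proof of the Falk--Tichy Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider a random vector $\bm X=(X_1,\dots,X_d)$ and the number $N_s$ of its
components that are larger than $s$. Suppose that its copula lies in the
domain of attraction of an extreme value distribution and that, for some index
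$\kappa$, every ratio $P(X_i>s)/P(X_\kappa>s)$ has a finite limit at the upper
endpoint of $X_\kappa$. Falk and Tichy showed that the distribution of $N_s$,
given $N_s>0$, then converges, and they gave a formula for the limit. We prove
their theorem directly from the definition of the domain of attraction, by
deleting components at random and computing in two ways the probability that
an exceedance remains. The formula needs the condition, tacit in the original,
that $X_\kappa$ has no atom at its upper endpoint; the existence of the limit
does not. Under this condition the same identity also yields the fragility
index and, where its denominator is positive, the extended fragility index.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Consider a random vector $\bm X=(X_1,\dots,X_d)$ with copula $C$ and marginal
distribution functions $F_1,\dots,F_d$, and write
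$N_s:=\abs{\set{i:\,X_i>s}}$. The limits $p_k$ of $P(N_s=k\mid N_s>0)$,
$1\le k\le d$, for growing $s$ form the \textit{asymptotic conditional
distribution of exceedance counts} (ACDEC). Its mean is the \textit{fragility
index} (FI) of \citet{geluk07}, which tells how many components of a system
are expected to fail once one of them does.

For equal margins, \citet{ft12} obtained the ACDEC under the assumption
$C\in D(G)$, where $G$ is an extreme value distribution. This notation means
\begin{equation}\label{eqn:domain}
C^n\left(\bm 1-\frac{\bm x}{n}\right)\to_{n\to\infty}
G(-\bm x)=:\exp\left(-\norm{\bm x}_D\right),\qquad \bm x\in[0,\infty)^d.
\end{equation}
The main result of \citet[Lemma 2.3 and Theorem 2.4]{ft11} is the extension to
different margins whose tails satisfy condition \eqref{cond:tails} below.
Their proof starts from a uniform expansion of $C$ in terms of a norm, quoted
from \citet{abf12}. It splits the event $\set{N_s=k}$ according to the set of
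exceeding components, applies inclusion--exclusion to each piece, cancels the
constant terms, and regroups a threefold sum over subsets and their sizes.

\citet[Propositions 2.1 and 2.2]{ff11} gave a more compact version, which also
covers blocks of components. They use the same splitting and
inclusion--exclusion, quote a limit relation from \citet{hr98}, assume
positive tail ratios, and stop before the regrouping. For regularly varying
vectors, \citet[Section 3.1]{jns22} obtain the limit of the entire set of
exceeding components from the tail measure, and they compute its probabilities
by M\"obius inversion.

The proof given here has no splitting, inversion or regrouping, and it quotes
nothing from extreme value theory. We do not even use that the function
$\norm\cdot_D$ defined by \eqref{eqn:domain} is a norm. We delete each
component with probability $z$ and ask whether an exceedance is left. The
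probability of this event is a polynomial in $z$, and the formula of Falk and
Tichy comes from reading off one coefficient.

The tools are classical, and only their use for this theorem is our
contribution. Interpreting a generating function through random marks is van
Dantzig's method of collective marks. The resulting identity
\eqref{eqn:thinning} is a form of the Waring, or Schuette--Nesbitt, formula;
see \citet{gerber79} for a closely related proof with indicator functions.
Lemma \ref{lem:hitting} is the expansion in Corollary 2.2 of \citet{ft11}. We
prove it by two standard steps, the Lipschitz bound for a copula and taking
logarithms.

Section \ref{sec:acdec} contains the complete proof. The other two sections
are applications, under the same assumptions as the formula for the ACDEC. We
recover the FI in Section \ref{sec:fi}, and in Section \ref{sec:extended} we
express the extended FI through ordered values of a generator of
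$\norm\cdot_D$.

\section{ACDEC}\label{sec:acdec}

Sklar's Theorem \citep[Theorem 2.10.9]{nelsen06} allows us to take
$X_i=F_i^{-1}(U_i)$, where $F_i^{-1}$ is the quantile function and
$(U_1,\dots,U_d)$ has distribution function $C$. Each $U_i$ is then uniform on
$(0,1)$, and $X_i>s$ is equivalent to $U_i>F_i(s)$.

The condition of \citet{ft11} on the margins is that, for some index $\kappa$
and with $\omega^*:=\sup\set{t:\,F_\kappa(t)<1}$,
\begin{equation}\label{cond:tails}
\gamma_i:=\lim_{s\uparrow\omega^*}\frac{1-F_i(s)}{1-F_\kappa(s)}
\quad\text{exists in }[0,\infty),\qquad 1\le i\le d.\tag{C}
\end{equation}
All limits in $s$ are taken as $s\uparrow\omega^*$. Put $c:=1-F_\kappa(s)>0$.
We have $c\to0$ unless $X_\kappa$ has an atom at $\omega^*$, a degenerate case
that is settled at the end of this section. For $T\subset\set{1,\dots,d}$ put
\[
h_s(T):=P(X_i>s\text{ for some }i\in T),\qquad
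\bfg_T:=\left(\gamma_i1_T(i)\right)_{1\le i\le d},
\]
and write $\bfg:=(\gamma_1,\dots,\gamma_d)$.

\begin{lem}\label{lem:hitting}
Suppose that \eqref{eqn:domain} and \eqref{cond:tails} hold and that
$X_\kappa$ has no atom at $\omega^*$. Then
$h_s(T)/c\to\norm{\bfg_T}_D<\infty$ for every $T\subset\set{1,\dots,d}$.
\end{lem}

\begin{proof}
Take $n:=\lfloor 1/c\rfloor$, so that $n\to\infty$ and $nc\to1$. For large $n$
put
\[
q_n:=P(U_i>1-\gamma_i/n\text{ for some }i\in T)=1-C(\bm 1-\bfg_T/n).
\]
Since the $U_i$ are uniform, the union bound and \eqref{cond:tails} give
\[
q_n\le\sum_{i\in T}\frac{\gamma_i}{n},\qquad
\abs{h_s(T)-q_n}\le\sum_{i\in T}\abs{1-F_i(s)-\frac{\gamma_i}{n}}=o(c).
\]
Hence $nq_n$ is bounded and, by \eqref{eqn:domain},
\[
\frac{h_s(T)}{c}=nq_n+o(1)=-n\log(1-q_n)+o(1)\to\norm{\bfg_T}_D.\qedhere
\]
\end{proof}

We can now prove the theorem of Falk and Tichy.

\begin{thm}[ACDEC]\label{th:acdec}
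In the setting of Lemma \ref{lem:hitting} we have
$P(N_s>0)/c\to a_0:=\norm{\bfg}_D\ge1$ and, for $1\le k\le d$,
\begin{equation}\label{eqn:ak}
\frac{P(N_s=k)}{c}\to a_k:=\sum_{j=0}^k(-1)^{k-j+1}\binom{d-j}{k-j}
\sum_{\abs T=d-j}\norm{\bfg_T}_D.
\end{equation}
Consequently $P(N_s=k\mid N_s>0)\to p_k=a_k/a_0$, and $(p_1,\dots,p_d)$ is a
probability vector.
\end{thm}

\begin{proof}
Delete each of the indices $1,\dots,d$ with probability $z\in(0,1)$,
independently of each other and of $\bm X$, and let $R$ be the set of
remaining indices. The event that $X_i>s$ for some $i\in R$ has probability
$1-z^{N_s}$ given $\bm X$, and probability $h_s(R)$ given $R$. Taking
expectations,
\begin{equation}\label{eqn:thinning}
\sum_{k=1}^dP(N_s=k)(1-z^k)
=\sum_{j=0}^d z^j(1-z)^{d-j}\sum_{\abs T=d-j}h_s(T).
\end{equation}
Both sides are polynomials in $z$. Equating the coefficients of $z^k$,
$1\le k\le d$, gives
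\[
P(N_s=k)=\sum_{j=0}^k(-1)^{k-j+1}\binom{d-j}{k-j}\sum_{\abs T=d-j}h_s(T).
\]
Divide by $c$ and apply Lemma \ref{lem:hitting} to get \eqref{eqn:ak}. The
lemma with $T=\set{1,\dots,d}$ gives $P(N_s>0)/c\to a_0$, and $a_0\ge1$
because $P(N_s>0)\ge P(X_\kappa>s)=c$. So the conditional probabilities
converge to $a_k/a_0$. They are nonnegative and sum to one, hence so do their
$d$ limits.
\end{proof}

It remains to consider an atom of $X_\kappa$ at $\omega^*<\infty$. In this
case the ACDEC exists for a trivial reason: $N_s$ converges pointwise to
$N^*:=\abs{\set{i:\,X_i\ge\omega^*}}$, and $P(N^*>0)>0$, so that
$p_k=P(N^*=k\mid N^*>0)$. The formula $p_k=a_k/a_0$, however, can be false.
Two independent variables, each uniform on $\set{0,1}$, satisfy
\eqref{cond:tails} with $\gamma_1=\gamma_2=1$, and the product copula
satisfies \eqref{eqn:domain} with $\norm\cdot_D=\norm\cdot_1$. Here $a_2=0$,
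whereas $p_2=1/3$. The condition $c\to0$, which \citet{ft11} use tacitly in
deriving their Corollary 2.2, therefore cannot be omitted.

\section{The Fragility Index}\label{sec:fi}

Dividing \eqref{eqn:thinning} by $c$ and passing to the limit, we obtain
Theorem \ref{th:acdec} in a form without alternating signs:
\begin{equation}\label{eqn:generating}
\sum_{k=1}^da_k(1-z^k)=E\left(\norm{\bfg_R}_D\right),\qquad 0<z<1.
\end{equation}
Its behavior at $z=1$ gives the formula for $FI=\sum_{k=1}^dkp_k$ in
\citet[Theorem 3.1]{ft11}, which they obtain just as quickly from the
linearity of expectation.

\begin{cor}
In the setting of Lemma \ref{lem:hitting},
$FI=(\gamma_1+\dots+\gamma_d)/\norm{\bfg}_D$.
\end{cor}

\begin{proof}
Divide \eqref{eqn:generating} by $1-z$ and let $z\uparrow1$. The left side
tends to $\sum_kka_k$. On the right side the empty set contributes nothing,
$P(\abs R\ge2)=O((1-z)^2)$, and $P(R=\set i)/(1-z)\to1$. Finally,
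$\norm{\bfg_{\set i}}_D=\gamma_i$ by Lemma \ref{lem:hitting} and
\eqref{cond:tails}.
\end{proof}

\begin{exam}[Marshall--Olkin $D$-norm]
Take $d\ge2$, $\bfg=\bm 1$ and
$\norm\cdot_D=\vartheta\norm\cdot_1+(1-\vartheta)\norm\cdot_\infty$ with
$\vartheta\in[0,1]$. The right side of \eqref{eqn:generating} equals
\[
\vartheta E\left(\abs R\right)+(1-\vartheta)P(R\ne\emptyset)
=\vartheta d(1-z)+(1-\vartheta)(1-z^d).
\]
Thus $a_1=\vartheta d$, $a_d=1-\vartheta$, and $a_k=0$ for $1<k<d$. In the
limit either one component exceeds the threshold or all of them do, and
$FI=d/(\vartheta d+1-\vartheta)$.
\end{exam}

\section{The Extended Fragility Index}\label{sec:extended}

For $1\le m\le d$, the limit $FI(m)$ of $E(N_s\mid N_s\ge m)$ is called the
extended FI. It equals $\sum_{k\ge m}kp_k/\sum_{k\ge m}p_k$ whenever the
denominator is positive, so we need the tail sums of the ACDEC.

In this section only, we use the de Haan--Resnick--Pickands representation.
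It states that for every $G$ in \eqref{eqn:domain} there is a random vector
$\bm Z$, called a \textit{generator}, with $Z_i\ge0$, $E(Z_i)=1$ and
\[
\norm{\bm x}_D=E\Big(\max_{1\le i\le d}x_iZ_i\Big),\qquad
\bm x\in[0,\infty)^d;
\]
see \citet[Section 4.4]{fhr11} or \citet[Section 2]{fpw18}. Let
$W_1\ge\dots\ge W_d$ be the values $\gamma_1Z_1,\dots,\gamma_dZ_d$ in
decreasing order.

\begin{prop}\label{prop:order}
In the setting of Lemma \ref{lem:hitting},
\[
\sum_{k=m}^da_k=E(W_m),\qquad 1\le m\le d.
\]
\end{prop}

\begin{proof}
Take $R$ independent of $\bm Z$. List the indices by decreasing
$\gamma_iZ_i$, breaking ties by index. Given $\bm Z$, the first member of $R$
in this list is in position $m$ with probability $z^{m-1}(1-z)$. With
$\max\emptyset:=0$, the right side of \eqref{eqn:generating} is therefore
\[
E\Big(\max_{i\in R}\gamma_iZ_i\Big)=(1-z)\sum_{m=1}^dz^{m-1}E(W_m).
\]
The left side is $(1-z)\sum_{m=1}^dz^{m-1}\sum_{k=m}^da_k$. Cancel $1-z$ and
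compare coefficients.
\end{proof}

For regularly varying vectors, a formula of this kind also follows from
\citet[Proposition 2.5]{jns22}, applied to the positive part of the $m$-th
largest coordinate. An analogous formula describes cluster sizes in regularly
varying time series; see \citet{bw22}. Part (i) of the next result is Lemma
4.1 of \citet{ft11} together with the generator criterion in their Proposition
4.2.

\begin{cor}
In the setting of Lemma \ref{lem:hitting}, let $1\le m\le d$.
\begin{itemize}
\item[(i)] We have $\sum_{k=m}^dp_k=0$ if and only if $\min_{i\in K}Z_i=0$
a.s.\ for every subset $K$ of $\set{i:\,\gamma_i>0}$ with $m$ elements. In
particular, the sum vanishes if there is no such subset.
\item[(ii)] If $\sum_{k=m}^dp_k>0$, then
\[
FI(m)=m+\frac{\sum_{k=m+1}^dE(W_k)}{E(W_m)}.
\]
\end{itemize}
\end{cor}

\begin{proof}
By Proposition \ref{prop:order}, the sum in (i) vanishes exactly when $W_m=0$
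a.s., that is, when almost surely fewer than $m$ of the products $\gamma_iZ_i$
are positive. This is (i). For (ii), apply the proposition to each tail sum on
the right side of
\[
\sum_{k\ge m}ka_k=m\sum_{k\ge m}a_k+\sum_{l>m}\sum_{k\ge l}a_k.\qedhere
\]
\end{proof}

\begin{exam}[Uniform generator]
Take $\bfg=\bm 1$ and let $Z_1,\dots,Z_d$ be independent and uniform on
$(0,2)$. Then $E(W_m)=2(d+1-m)/(d+1)$, so that $a_1=\dots=a_d=2/(d+1)$. The
ACDEC is the uniform distribution on $\set{1,\dots,d}$, and $FI(m)=(m+d)/2$.
\end{exam}

\begin{thebibliography}{99}

\bibitem[Aulbach et al.(2012)]{abf12}
Aulbach, S., Bayer, V. and Falk, M. (2012). A multivariate piecing-together
approach with an application to operational loss data. \textit{Bernoulli},
18, 455--475.

\bibitem[Buritic\'a and Wintenberger(2022)]{bw22}
Buritic\'a, G. and Wintenberger, O. (2022). On the asymptotics of extremal
$\ell^p$-blocks cluster inference. Preprint.

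\bibitem[de Haan and de Ronde(1998)]{hr98}
de Haan, L. and de Ronde, J. (1998). Sea and wind: multivariate extremes at
work. \textit{Extremes}, 1, 7--45.

\bibitem[Falk et al.(2011)]{fhr11}
Falk, M., H\"usler, J. and Reiss, R.-D. (2011). \textit{Laws of Small Numbers:
Extremes and Rare Events}. 3rd ed., Birkh\"auser, Basel.

\bibitem[Falk et al.(2018)]{fpw18}
Falk, M., Padoan, S. and Wisheckel, F. (2018). Generalized Pareto copulas: a
key to multivariate extremes. arXiv:1811.09511.

\bibitem[Falk and Tichy(2011)]{ft11}
Falk, M. and Tichy, D. (2011). Asymptotic conditional distribution of
exceedance counts: fragility index with different margins. arXiv:1108.0853.

\bibitem[Falk and Tichy(2012)]{ft12}
Falk, M. and Tichy, D. (2012). Asymptotic conditional distribution of
exceedance counts. \textit{Adv. Appl. Prob.}, 44, 270--291.

\bibitem[Ferreira and Ferreira(2011)]{ff11}
Ferreira, H. and Ferreira, M. (2011). Fragility index of block tailed vectors.
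arXiv:1112.1490.

\bibitem[Geluk et al.(2007)]{geluk07}
Geluk, J.L., de Haan, L. and de Vries, C.G. (2007). Weak and strong financial
fragility. \textit{Tinbergen Institute Discussion Paper}, TI 2007-023/2.

\bibitem[Gerber(1979)]{gerber79}
Gerber, H.U. (1979). A proof of the Schuette--Nesbitt formula for dependent
events. \textit{Actuarial Research Clearing House}, 1979.1, 9--10.

\bibitem[Jan{\ss}en et al.(2022)]{jns22}
Jan{\ss}en, A., Neblung, S. and Stoev, S. (2022). Tail-dependence, exceedance
sets, and metric embeddings. arXiv:2212.01044.

\bibitem[Nelsen(2006)]{nelsen06}
Nelsen, R.B. (2006). \textit{An Introduction to Copulas}. 2nd ed., Springer,
New York.

\end{thebibliography}

\end{document}
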